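# A short proof of the Lamberton–Pagès theorem on the recursive computation of invariant distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamberton and Pagès (2002) studied the weighted empirical measures of an Euler scheme with decreasing step. Under Lyapunov, moment and step–weight assumptions, they proved that these measures are almost surely tight and that their weak limits are invariant for the diffusion. We derive both assertions from one supermartingale lemma, based on the conditional Minkowski inequality, which needs no estimate of martingale increments. The Lyapunov and moment assumptions are unchanged, the step–weight assumption is weaker, and the additional hypotheses originally made to identify the limit are dropped. We also prove the Echeverría–Weiss criterion directly for the diffusions considered.

*Keywords:* decreasing step; diffusion process; Euler scheme; invariant distribution; Lyapunov function; supermartingale

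## 1. Introduction

This paper gives a short proof of the main convergence theorem of Lamberton and Pagès (2002), henceforth LP. That theorem concerns the equation

$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t \tag{1}$$

in $\mathbb R^d$, driven by a Brownian motion $W$ in $\mathbb R^q$, with continuous coefficients $b$ and $\sigma$.

The ergodic theorem suggests computing an invariant distribution of (1) by averaging along one simulated path. With a constant time step, as in Talay (1990), a discretization bias remains. The algorithm of LP removes it, and has two parts.

*The scheme.* Given steps $\gamma_n>0$ with $\gamma_n\to0$, put

$$X_n=X_{n-1}+\gamma_n b(X_{n-1})+\sqrt{\gamma_n}\,\sigma(X_{n-1})U_n,\qquad n\ge1. \tag{2}$$

The $U_n$ are independent and identically distributed, centred, with covariance matrix $I_q$, and independent of $X_0$.

*The averages.* Given weights $\eta_n\ge0$ with $0<H_n:=\eta_1+\dots+\eta_n\to\infty$, put

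$$\nu_n^\eta:=\frac1{H_n}\sum_{k=1}^n\eta_k\,\delta_{X_{k-1}}. \tag{3}$$

Our general statement is Theorem 2 below, which contains Theorem 3 of LP. For the usual choice $\eta=\gamma$ it reads as follows.

**Theorem 1.** *Let $p\ge1$. Suppose that $V$ satisfies the Lyapunov assumption $(\mathcal L_{V,p})$ of Section 2, that $\mathbb E|U_1|^{2p}<\infty$ and that $\sum_n\gamma_n=\infty$. Then, almost surely, $\sup_n\nu_n^\gamma(V^r)<\infty$ for every $r<p$, and every weak limit of $(\nu_n^\gamma)$ is invariant for (1).*

The proof in LP splits a weighted sum into a telescoping part and a martingale. The first is handled by summation by parts and Kronecker's lemma. The second requires a moment bound on the increments of a power of $V(X_n)$, followed by Chow's theorem. The decomposition is then repeated for test functions, and the Echeverría–Weiss theorem (Echeverría 1982; Ethier and Kurtz 1986, Theorem 4.9.17) is quoted to conclude. The later proofs known to us treat more general dynamics along the same lines. See Lemaire (2007, Section 4), Panloup (2008, Sections 3–4) and the abstract version of Pagès and Rey (2020, Section 2), where the increment bound becomes a hypothesis.

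We do not use this decomposition. A sum $S_n=\sum_{k\le n}\eta_kh(X_{k-1})$ is already known at time $n-1$. Consequently, Minkowski's inequality controls the conditional $L^s$ norm of

$$(S_n)_+ +\frac{\eta_n}{\gamma_n}F^{1/s}(X_n)$$

by a drift inequality for $F$ alone. For the right choice of $h$, the second term pays for any increase of the first. The resulting Lemma 1 is the only almost sure limit argument in the paper. With $F=V^p$ it gives tightness, and with $F$ close to the constant $1$ it identifies the limit. Each application needs one Taylor estimate for a single Euler step.

Sections 3 and 4 thus replace the whole argument of LP up to its appeal to the Echeverría–Weiss theorem. Section 5 removes that citation too, by constructing a nearly stationary Euler scheme.

Several ingredients come from earlier work.

- The drift inequality of Lemma 2, the use of concavity to pass to a lower power, and the plan of testing limits against the generator are from LP. We give a shorter proof of the drift inequality.
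- The end of the proof of Lemma 1 is the argument of Robbins and Siegmund (1971). Lemaire (2007, Proposition 3) uses a supermartingale of that type in place of moment bounds, but still obtains tightness from Chow's theorem. See also Lamberton and Pagès (2003, Lemma 4).
- The smoothing in Section 5 is modelled on proofs of the superposition principle (Figalli 2008; Trevisan 2016). Resampling from a conditional law at grid times is used by Brunick and Shreve (2013).

We write $(\cdot|\cdot)$ for the scalar product and $\mathcal C_c^2$ for the compactly supported $\mathcal C^2$ functions on $\mathbb R^d$. The constant $C$ may change from line to line. The generator of (1) and the kernel of one Euler step are

$$Af:=(b|\nabla f)+\tfrac12\mathrm{Tr}(\sigma\sigma^*D^2f),\qquad Q_\gamma f(x):=\mathbb Ef(x+J),$$

where $J=J(\gamma,x):=\gamma b(x)+\sqrt\gamma\,\sigma(x)U_1$. Conditional expectation given $X_0,U_1,\dots,U_n$ is denoted by $\mathbb E_n$, so that $\mathbb E_{n-1}f(X_n)=Q_{\gamma_n}f(X_{n-1})$.

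Section 2 states the result and compares its hypotheses with those of LP. Tightness is proved in Section 3, the limits are identified in Section 4, and Section 5 proves the invariance criterion.

## 2. The almost sure weak convergence theorem

We use the Lyapunov assumption of LP.

**Assumption $(\mathcal L_{V,p})$.** *The function $V:\mathbb R^d\to[v_*,\infty)$, $v_*>0$, is of class $\mathcal C^2$, and for some $c_V,\alpha>0$ and $\beta\in\mathbb R$:*

*(i) $D^2V$ is bounded and $V(x)\to\infty$ as $|x|\to\infty$;*

*(ii) $|\nabla V|^2+|b|^2+\mathrm{Tr}(\sigma\sigma^*)\le c_VV$;*

*(iii) $(\nabla V|b)+\lambda_p\mathrm{Tr}(\sigma\sigma^*)\le\beta-\alpha V$.*

*Here $\lambda_p$ is the least non-negative number such that $D^2V+(p-1)\nabla V\otimes\nabla V/V\le2\lambda_pI_d$ on $\mathbb R^d$.*

By (ii), $\sqrt V$ is Lipschitz, so $\sqrt V$, $b$ and $\sigma$ grow at most linearly.

Since the coefficients are only continuous, (1) may have several solutions. A probability measure is called *invariant* if it is the marginal law of a stationary weak solution of (1). This is the property that the Echeverría–Weiss theorem provides in LP. Under uniqueness in law it is invariance for the transition semigroup.

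Put $w_n:=\eta_n/\gamma_n$, $w_0:=0$ and $\Delta w_n:=w_n-w_{n-1}$.

**Theorem 2.** *Let $p\ge1$ and $s\in(1,2]$. Suppose that $(\mathcal L_{V,p})$ holds, that $\mathbb E|U_1|^{2p}<\infty$, and that*

$$\sum_{n\ge1}\frac{(\Delta w_n)_+}{H_n}<\infty,\qquad \sum_{n\ge1}\gamma_n\Big(\frac{w_n}{H_n}\Big)^{s}<\infty. \tag{4}$$

*Then, almost surely:*

*(a) $\sup_n\nu_n^\eta(V^{p/s})<\infty$, so that $(\nu_n^\eta)$ is tight;*

*(b) every weak limit of $(\nu_n^\eta)$ is invariant for (1).*

If (1) has only one invariant distribution $\nu$, uniform integrability then shows that, almost surely, $\nu_n^\eta(f)\to\nu(f)$ for all continuous $f=o(V^{p/s})$.

By conditioning on $X_0$, we may and do take $X_0$ deterministic in the proofs.

### 2.1. The conditions on steps and weights

*Theorem 2 contains Theorem 3 of LP.* With $s=1+\rho$, that theorem has the same conclusions and the same assumptions on $V$ and $U_1$. It assumes the first condition in (4), together with

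$$\frac1{H_n}\sum_{k=1}^n|\Delta w_k|\to0,\qquad\sum_{n\ge1}\Big(\frac{\eta_n}{H_n\sqrt{\gamma_n}}\Big)^s=\sum_{n\ge1}\gamma_n^{s/2}\Big(\frac{w_n}{H_n}\Big)^s<\infty. \tag{5}$$

As $\gamma_n\le\gamma_n^{s/2}$ for large $n$, the second condition in (4) follows. When $p\le s$, part (b) in LP further requires $\sigma\sigma^*=o(V^{p/s})$ and $\sum_n\eta_n\gamma_n/H_n<\infty$. We need neither.

*The case $\eta=\gamma$.* Here $w_n=1$ for $n\ge1$, and $\sum_{n\ge2}\eta_n/H_n^s\le\int_{H_1}^\infty t^{-s}dt$. So (4) holds for every $s\in(1,2]$, and Theorem 1 follows.

*The case $s=2$.* The second condition in (4) is then a consequence of the first. Indeed, $w_n\le\sum_{k\le n}(\Delta w_k)_+$ gives

$$\sum_n\frac{w_n\eta_n}{H_n^2}\le\sum_k(\Delta w_k)_+\sum_{n\ge k}\frac{\eta_n}{H_n^2}\le2\sum_k\frac{(\Delta w_k)_+}{H_k}.$$

## 3. Almost sure tightness

Part (a) of Theorem 2 follows from the next result.

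**Theorem 3.** *Under the assumptions of Theorem 2, there is a deterministic constant $C$ such that $\limsup_n\nu_n^\eta(V^{p/s})\le C$ almost surely.*

We begin with the lemma on which the paper rests.

**Lemma 1.** *Suppose that (4) holds for some $s\in(1,2]$. Let $F>0$ and $g$ be real Borel functions on $\mathbb R^d$, with $g$ bounded below and $\sup_n\mathbb EF(X_n)<\infty$. If*

$$Q_\gamma F\le F-\gamma g\quad\text{on }\mathbb R^d\text{ for all small }\gamma>0, \tag{6}$$

*then $\limsup_n\nu_n^\eta(F^{1/s-1}g)\le0$ almost surely.*

**Proof.** Choose $K\ge0$ with $g\ge-K$, and put $G:=F^{1/s}$ and $h:=\frac1sF^{1/s-1}g$. By (6) and the concavity of $t\mapsto t^{1/s}$,

$$(Q_\gamma F)^{1/s}\le G-\gamma h \tag{7}$$

for small $\gamma$. Define

$$S_n:=\sum_{k=1}^n\eta_kh(X_{k-1}),\qquad R_n:=(S_n)_++w_nG(X_n).$$

Since (7) implies $h\le CG$, we have $R_n\in L^s$. It suffices to prove that $R_n/H_n\to0$ almost surely.

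Choose $n_0\ge1$ such that (6) applies to $\gamma_n$ for all $n>n_0$, and let $n>n_0$. The variable $S_n$ is known at time $n-1$. On $\{S_n>0\}$, the conditional Minkowski inequality, (7) and $w_n\gamma_n=\eta_n$ give

$$(\mathbb E_{n-1}R_n^s)^{1/s}\le S_n+w_nG(X_{n-1})-\eta_nh(X_{n-1})=S_{n-1}+w_nG(X_{n-1}).$$

On $\{S_n\le0\}$, (6) gives

$$\mathbb E_{n-1}R_n^s=w_n^s\,Q_{\gamma_n}F(X_{n-1})\le\big(w_nG(X_{n-1})\big)^s+K\gamma_nw_n^s.$$

In both cases,

$$\mathbb E_{n-1}R_n^s\le\big(R_{n-1}+(\Delta w_n)_+G(X_{n-1})\big)^s+K\gamma_nw_n^s. \tag{8}$$

It remains to normalize. Put

$$\theta_n:=\frac{\eta_n}{H_n},\qquad a_n:=\frac{(\Delta w_n)_+}{H_n},\qquad\pi_n:=\prod_{k\le n}(1+a_k),\qquad T_n:=\frac1{\pi_n}\Big(\frac{R_n}{H_n}\Big)^s.$$

By (4), $(\pi_n)$ is bounded. Also $\sum_n\theta_n=\infty$, because $1-\theta_n=H_{n-1}/H_n$ and $H_n\to\infty$. For $u,v\ge0$, Jensen's inequality and $s\le2$ give

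$$\big((1-\theta_n)u+a_nv\big)^s\le(1+a_n)\big((1-\theta_n)u^s+a_nv^s\big).$$

Dividing (8) by $\pi_nH_n^s$, we therefore obtain

$$\mathbb E_{n-1}T_n\le(1-\theta_n)T_{n-1}+e_n,\qquad e_n:=a_nF(X_{n-1})+K\gamma_n\Big(\frac{w_n}{H_n}\Big)^s,$$

and $\sum_n\mathbb Ee_n<\infty$ by (4). Thus

$$T_n+\sum_{n_0<k\le n}(\theta_kT_{k-1}-e_k),\qquad n\ge n_0,$$

is a supermartingale bounded below by the integrable variable $-\sum_ke_k$, and it converges almost surely. It follows that $\sum_k\theta_kT_{k-1}<\infty$ and that $T_n$ converges. Since $\sum_k\theta_k=\infty$, the limit is $0$. □

We now consider one step of the scheme. By $(\mathcal L_{V,p})$(ii) and the Lipschitz property of $\sqrt V$, there is a variable $\xi=C(1+|U_1|)$ such that

$$|J|\le\sqrt{\gamma V(x)}\;\xi,\qquad V(x+tJ)\le V(x)\,(1+\sqrt\gamma\,\xi)^2 \tag{9}$$

for all $x\in\mathbb R^d$, $t\in[0,1]$ and $0<\gamma\le\sup_n\gamma_n$.

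**Lemma 2.** *Let $p\ge1$, and suppose that $(\mathcal L_{V,p})$ holds and $\mathbb E|U_1|^{2p}<\infty$. There are $\alpha',\beta'>0$ such that*

$$Q_\gamma V^p\le V^p-\gamma(\alpha'V^p-\beta')\quad\text{for all small }\gamma>0. \tag{10}$$

*Moreover, $\sup_n\mathbb EV^p(X_n)<\infty$.*

**Proof.** The definition of $\lambda_p$ says that $D^2(V^p)\le2p\lambda_pV^{p-1}I_d$. By Taylor's formula and (9), with the functions on the right evaluated at $x$,

$$V^p(x+J)\le V^p+pV^{p-1}\big[(\nabla V|J)+\lambda_p(1+\sqrt\gamma\,\xi)^{2p-2}|J|^2\big].$$

We have $\mathbb EJ=\gamma b$, $\mathbb E|J|^2=\gamma\mathrm{Tr}(\sigma\sigma^*)+\gamma^2|b|^2$ and $|J|^2\le\gamma V\xi^2$. Hence (ii) and (iii) give

$$Q_\gamma V^p\le V^p+\gamma pV^{p-1}\big[\beta-\alpha V+\lambda_p\,\varepsilon(\gamma)V\big],$$

where

$$\varepsilon(\gamma):=c_V\gamma+\mathbb E\big[\xi^2\big((1+\sqrt\gamma\,\xi)^{2p-2}-1\big)\big].$$

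Since $\xi\in L^{2p}$, dominated convergence gives $\varepsilon(\gamma)\to0$ as $\gamma\to0$. So $\lambda_p\varepsilon(\gamma)\le\alpha/2$ for small $\gamma$. As $v^{p-1}(\beta-\alpha v/4)$ is bounded above on $[v_*,\infty)$, (10) holds with $\alpha'=p\alpha/4$.

By (9), every $m_n:=\mathbb EV^p(X_n)$ is finite. By (10), for large $n$,

$$m_n\le(1-\alpha'\gamma_n)m_{n-1}+\beta'\gamma_n\le\max(m_{n-1},\beta'/\alpha').\qquad\square$$

**Proof of Theorem 3.** Apply Lemma 1 with $F=V^p$ and $g=\alpha'V^p-\beta'$, and note that $F^{1/s-1}g\ge\alpha'V^{p/s}-\beta'v_*^{p/s-p}$. □

## 4. Identification of the weak limits

### 4.1. The invariance criterion

The following case of the Echeverría–Weiss theorem is proved in Section 5.

**Theorem 4.** *Suppose that $(\mathcal L_{V,p})$ holds for some $p\ge1$. If a probability measure $\nu$ satisfies $\nu(Af)=0$ for all $f\in\mathcal C_c^2$, then $\nu$ is invariant for (1).*

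### 4.2. Averages of the generator

**Theorem 5.** *Under the assumptions of Theorem 2, $\nu_n^\eta(Af)\to0$ almost surely for each $f\in\mathcal C^2_c$.*

We need the consistency of the scheme, uniformly on the whole space.

**Lemma 3.** *Under $(\mathcal L_{V,p})$, for each $f\in\mathcal C_c^2$ we have $\|Q_\gamma f-f-\gamma Af\|_\infty=o(\gamma)$ as $\gamma\to0$.*

**Proof.** Let $f$ vanish outside the ball of radius $r\ge1$ centred at $0$. Let $\omega$ be the modulus of continuity of $D^2f$, which is bounded. By (9), $|J|\le C\sqrt\gamma\,(1+|x|)\xi$.

For $|x|\le2r$, Taylor's formula gives

$$|Q_\gamma f-f-\gamma Af|(x)\le C\gamma^2+\mathbb E\big[|J|^2\omega(|J|)\big]\le C\gamma^2+C\gamma\,\mathbb E\big[\xi^2\omega(C\sqrt\gamma\,\xi)\big].$$

For $|x|>2r$, we have $f(x)=Af(x)=0$. Moreover, $f(x+J)\ne0$ forces $|J|\ge|x|/2$, hence $\sqrt\gamma\,\xi\ge c$ for some $c>0$ independent of $x$ and $\gamma$. So

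$$|Q_\gamma f(x)|\le C\gamma\,\mathbb E\big[\xi^2\mathbf 1_{\{\sqrt\gamma\xi\ge c\}}\big].$$

Both bounds are independent of $x$, and both are $o(\gamma)$ because $\xi\in L^2$. □

**Proof of Theorem 5.** For an integer $N>\|f\|_\infty$, put

$$F:=1+\frac fN,\qquad g:=-\frac1N\Big(Af+\frac1N\Big).$$

These functions are bounded, and they satisfy (6) by Lemma 3. Lemma 1 yields

$$\liminf_n\nu_n^\eta\Big((1+f/N)^{1/s-1}(Af+1/N)\Big)\ge0\quad\text{almost surely.}$$

The integrand tends to $Af$ uniformly as $N\to\infty$, so $\liminf_n\nu_n^\eta(Af)\ge0$ almost surely. Now replace $f$ by $-f$. □

**Proof of Theorem 2(b).** The set $\{Af:f\in\mathcal C_c^2\}$ is separable for the uniform norm, being a subset of $\mathcal C_0(\mathbb R^d)$. Hence, outside a single null set, $\nu_n^\eta(Af)\to0$ for all $f\in\mathcal C_c^2$. Every weak limit $\nu$ then satisfies $\nu(Af)=0$ for all such $f$, and Theorem 4 applies. □

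## 5. A direct proof of the invariance criterion

We prove Theorem 4. After a slight smoothing, one Euler step of length $\tau$ changes $\nu$ by only $o(\tau)$ in total variation. This yields a nearly stationary scheme, to which the classical compactness proof of weak existence applies.

Write $\|\mu-\mu'\|:=\sup_{|g|\le1}|\mu(g)-\mu'(g)|$, the supremum being over Borel functions, and write $\mathcal L(\cdot)$ for the law of a random variable. The generator with coefficients frozen at $x$ is

$$A^xf(z):=(b(x)|\nabla f(z))+\tfrac12\mathrm{Tr}\big(\sigma\sigma^*(x)D^2f(z)\big).$$

*Step 1: more test functions.* Let $\psi$ be a concave $\mathcal C^2$ function on $\mathbb R_+$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Then $f_N:=N(\psi(V/N)-\psi(2))$ belongs to $\mathcal C_c^2$. Since $D^2V\le2\lambda_pI_d$, (iii) gives $AV\le\beta-\alpha V$, and so

$$Af_N\le\psi'(V/N)\,AV\le|\beta|-\alpha V\mathbf 1_{\{V\le N\}}.$$

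Integrating against $\nu$ and letting $N\to\infty$ shows that $\nu(V)<\infty$.

It follows that $\nu(Af)=0$ for every $\mathcal C^2$ function $f$ which is bounded together with its first two derivatives. Indeed, if $\chi\in\mathcal C_c^2$ equals $1$ near $0$, then $A(f\chi(\cdot/N))$ tends to $Af$ pointwise and is dominated by $CV$.

*Step 2: one smoothed step.* Fix $\varepsilon\in(0,1)$. Take independent $\zeta$, $\Theta$ and $W$, where $\zeta$ has law $\nu$, $\Theta$ has a smooth density supported in the unit ball, and $W$ is a Brownian motion. Put $J_t:=tb(\zeta)+\sigma(\zeta)W_t$.

For Borel $g$ with $|g|\le1$, the function $f(x):=\mathbb Eg(x+\varepsilon\Theta)$ and its first three derivatives are bounded by a constant $C_\varepsilon$ independent of $g$. By Step 1, $\mathbb EA^\zeta f(\zeta)=\nu(Af)=0$. Itô's formula therefore gives

$$|\mathbb Ef(\zeta+J_\tau)-\mathbb Ef(\zeta)|=\Big|\int_0^\tau\mathbb E\big[A^\zeta f(\zeta+J_t)-A^\zeta f(\zeta)\big]dt\Big|\le C\,C_\varepsilon\int_0^\tau\mathbb E\big[V(\zeta)(1\wedge|J_t|)\big]dt.$$

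The last expression does not depend on $g$, and it is $o(\tau)$ by dominated convergence. We can thus choose $\tau=\tau(\varepsilon)\in(0,\varepsilon)$ such that

$$\|\mathcal L(\zeta+\varepsilon\Theta+J_\tau)-\mathcal L(\zeta+\varepsilon\Theta)\|\le\varepsilon\tau. \tag{11}$$

*Step 3: a nearly stationary scheme.* Let $\kappa(z,\cdot)$ be the conditional law of $\zeta$ given $\zeta+\varepsilon\Theta=z$. Choose a version which, for every $z$, is carried by the closed ball of radius $\varepsilon$ around $z$.

Define a continuous process $Z=Z^\varepsilon$, starting from $Z_0:=\zeta+\varepsilon\Theta$, as follows. At time $k\tau$, $k\ge0$, draw $\zeta_k$ from $\kappa(Z_{k\tau},\cdot)$ using fresh independent randomness, and set

$$Z_t:=Z_{k\tau}+(t-k\tau)\,b(\zeta_k)+\sigma(\zeta_k)(W_t-W_{k\tau}),\qquad k\tau\le t\le(k+1)\tau.$$

The pair $(Z_0,\zeta_0)$ has the law of $(\zeta+\varepsilon\Theta,\zeta)$, so (11) says that $\|\mathcal L(Z_\tau)-\mathcal L(Z_0)\|\le\varepsilon\tau$. The construction is Markov and time-homogeneous at the grid times, and Markov kernels contract total variation. By the triangle inequality, the laws of the shifted paths satisfy

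$$\|\mathcal L(Z_{k\tau+\cdot})-\mathcal L(Z)\|\le\varepsilon k\tau,\qquad k\ge0. \tag{12}$$

*Step 4: a stationary limit.* With $\bar\zeta_t:=\zeta_{\lfloor t/\tau\rfloor}$ we have

$$dZ_t=b(\bar\zeta_t)\,dt+\sigma(\bar\zeta_t)\,dW_t,\qquad|\bar\zeta_t-Z_{\tau\lfloor t/\tau\rfloor}|\le\varepsilon. \tag{13}$$

The coefficients are bounded by $C(1+\sup_{u\le t}|Z_u|)$. The Burkholder–Davis–Gundy inequality and Gronwall's lemma give, uniformly in $\varepsilon$ and for $u,t\le T$,

$$\mathbb E\Big[\mathbf 1_{\{|Z_0|\le N\}}\sup_{v\le T}|Z_v|^4\Big]\le C_{N,T},\qquad\mathbb E\big[\mathbf 1_{\{|Z_0|\le N\}}|Z_t-Z_u|^4\big]\le C_{N,T}|t-u|^2. \tag{14}$$

As $|Z_0|\le|\zeta|+1$, Kolmogorov's criterion shows that the laws of the $Z^\varepsilon$ are tight on $\mathcal C(\mathbb R_+,\mathbb R^d)$.

Let $Y$ be a limit in law along a sequence $\varepsilon\to0$. Then $Y_0$ has law $\nu$. Take $k=\lfloor t/\tau\rfloor$ in (12). Since the shift $(t,y)\mapsto y_{t+\cdot}$ is continuous, $Y_{t+\cdot}$ has the law of $Y$. Thus $Y$ is stationary.

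*Step 5: the limit solves (1).* For $f\in\mathcal C_c^2$, the path functional

$$M_t(y):=f(y_t)-\int_0^tAf(y_v)\,dv$$

is bounded and continuous. Let $u<t$, and let $\Phi$ be a bounded continuous functional of the path on $[0,u]$ which vanishes when $|y_0|>N$. By Itô's formula,

$$\mathbb E\big[\Phi(Z)(M_t-M_u)(Z)\big]=\mathbb E\Big[\Phi(Z)\int_u^t\big(A^{\bar\zeta_v}f(Z_v)-Af(Z_v)\big)dv\Big].$$

Tightness and (13) imply that $\sup_{v\le t}|\bar\zeta_v-Z_v|\to0$ in probability. Since $b$ and $\sigma$ are uniformly continuous on compact sets, the variable under the right-hand expectation tends to $0$ in probability. It is bounded in $L^2$ by (14). Hence

$$\mathbb E\big[\Phi(Y)(M_t-M_u)(Y)\big]=0,$$

and dominated convergence removes the restriction on $y_0$.

So $M(Y)$ is a martingale for every $f\in\mathcal C_c^2$. A continuous process with this property is a weak solution of (1), on an extension of the probability space (Karatzas and Shreve 1988, Propositions 5.4.6 and 5.4.11). It is stationary with marginal law $\nu$, which proves Theorem 4. □
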